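# Admissibility of the Akaike information criterion for model comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information criterion is used only through its differences between models. We ask whether the differences of AIC and of the corrected AIC are admissible as estimators of the differences of the realized Kullback–Leibler discrepancy in Gaussian linear regression. For two nested multivariate models with unknown covariance, the corrected AIC difference is dominated by a truncation based on Wilks' lambda. This needs no lower bound on the number of covariates, and the relative gain does not vanish in large samples. In contrast, for a single response with known variance, the differences cannot all be improved at once. A criterion that is as accurate as AIC for every pair of nonzero proper submodels equals AIC up to a common term. In all-subsets selection, the AIC differences are admissible under matrix quadratic loss if and only if no covariate is orthogonal to all the others.

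## 1 Introduction

Let $Y\in\mathbb R^{n\times q}$ follow the Gaussian linear model
$$Y\sim \mathrm N_{n,q}(M,I_n,\Sigma),\qquad M=XB,$$
where $X\in\mathbb R^{n\times p}$ has rank $p$, the matrix $B\in\mathbb R^{p\times q}$ is unknown and $\Sigma\succ O$. A *submodel* is a subspace $V$ of the column space $\mathcal X$ of $X$. It need not contain the columns of $M$. Write $p_V$ for its dimension and $P_V$ for the orthogonal projection onto it. Maximum likelihood in $V$ gives the estimates $P_VY$ and $\hat\Sigma_V=Y^\top(I_n-P_V)Y/n$, whose Kullback–Leibler discrepancy is
$$d_V=nq\log(2\pi)+n\log\det\hat\Sigma_V+\operatorname{tr}\big(\hat\Sigma_V^{-1}\{n\Sigma+(P_VY-M)^\top(P_VY-M)\}\big).$$
The corrected version of AIC (Akaike, 1973) is
$$\mathrm{AICc}_V=nq\log(2\pi)+n\log\det\hat\Sigma_V+\frac{nq(n+p_V)}{n-p_V-q-1}.$$
It has the same mean as $d_V$ when $V$ is correct (Sugiura, 1978; Hurvich and Tsai, 1989; Bedrick and Tsai, 1994).

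Following the loss estimation approach of Johnstone (1988), Matsuda (2022) evaluated AICc as an estimator of the random quantity $d_V$ under squared error. For a correct model with enough covariates ($p_V\ge 2q+3$ when $n$ is large), he showed that it is dominated by
$$\mathrm{MAICc}_V=\mathrm{AICc}_V-c_V\operatorname{tr}\big(\hat\Sigma_V(Y^\top P_VY)^{-1}\big)\tag{1}$$
for suitable $c_V>0$. He obtained a parallel result for AIC with known covariance.

In practice, however, only differences of a criterion are used (Burnham and Anderson, 2002), and a better estimator of each $d_V$ need not give a better estimator of $d_V-d_{V'}$. Commenges et al. (2008) and Maier (2013) used AIC differences for inference on differences of *expected* discrepancies. Sivula et al. (2020) described the error of cross-validation as an estimator of a realized difference. To our knowledge, admissibility has not been studied for the realized differences.

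We therefore ask whether AIC can be improved as a tool for comparing models. The answer depends on how many comparisons must be served at once.

- **One comparison can be improved.** The AICc difference of two nested models is inadmissible for any numbers of covariates and responses, provided that its risk is finite (Theorem 3.1). The modification (1) does not achieve this improvement (Proposition 3.2).
- **Any fixed total of comparisons can be improved.** With known covariance, this holds for arbitrary submodels (Theorem 4.2).
- **In general, not all comparisons can be improved by one criterion.** For a single response with known variance, we determine exactly the designs for which AIC is admissible in all-subsets selection (Theorem 5.1). If all nonzero proper submodels are candidates, then pairwise comparisons already characterize AIC (Theorem 5.2).

Section 2 sets up the problem and gives a risk identity. Section 3 treats two nested models with unknown covariance. Section 4 constructs criteria that improve several comparisons. Section 5 proves the admissibility theorems and their large-sample consequence for AICc, and Section 6 concludes. The Appendix contains the expectation inequalities and differential inequalities on which the proofs rest.

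## 2 Loss estimation for model comparison

### 2.1 General setting

Fix a family of candidate submodels. A *criterion* $C$ attaches an arbitrary statistic $C_V(Y)$ to each candidate. A *contrast* is a finitely supported family of weights $w=(w_V)$ with sum zero. The basic example is a pairwise difference, with weights $1$ and $-1$. Other contrasts compare weighted averages over groups of models. We evaluate $C$ by
$$\mathrm{MSE}_w(C)=\mathrm E\Big[\Big(\sum_V w_V(C_V-d_V)\Big)^2\Big].$$

We say that $C$ is *no worse* than $C'$ in $w$ if $\mathrm{MSE}_w(C)\le\mathrm{MSE}_w(C')$ at every parameter value. We call $C'$ *admissible for model comparison* if there is no $C$ that is no worse in every contrast and strictly better in some contrast at some parameter value. For finitely many candidates, this is admissibility of the vector of differences under the matrix quadratic loss studied by Matsuda and Strawderman (2022). Improvement under a whole family of quadratic losses goes back to Brown (1975).

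Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ are singular values.

### 2.2 Known covariance

When $\Sigma$ is known, we may take $\Sigma=I_q$. The discrepancy and AIC are then
$$d_V=nq\log(2\pi e)+\|P_VY-M\|^2,\qquad \mathrm{AIC}_V=nq\log(2\pi)+\|Y-P_VY\|^2+2qp_V.$$
For a contrast $w$, put $A=A_w=\sum_V w_VP_V$. The error of AIC in this contrast is
$$e_A=\sum_Vw_V(\mathrm{AIC}_V-d_V)=2q\operatorname{tr}A-2\langle Y-M,AY\rangle .$$
It has mean zero whether or not the submodels are correct. The error of a criterion $C_V=\mathrm{AIC}_V+h_V$ is $e_A+h_w$, where $h_w=\sum_Vw_Vh_V$. In orthonormal coordinates on $\mathcal X$, define
$$L_AH(M)=\langle AM,\nabla H(M)\rangle+\sum_{i,j,l}A_{ij}\frac{\partial^2H}{\partial M_{il}\,\partial M_{jl}}(M).$$

**Lemma 2.1.** *Suppose that $\mathrm E_M[h^2]<\infty$ for every $M$, and let $H(M)=\mathrm E_M[h]$. Then*
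$$\mathrm E_M[(e_A+h)^2]-\mathrm E_M[e_A^2]=\mathrm E_M[h^2]-4L_AH(M).\tag{2}$$
*If $h$ is smooth off a closed null set and $h(Y)AY$ is locally Lipschitz with derivatives of polynomial growth, then this also equals*
$$\mathrm E_M\big[h^2-4\langle AY,\nabla h\rangle\big].\tag{3}$$

*Proof.* With $E=Y-M$, we have $-e_A/2=\langle E,AM\rangle+\langle E,AE\rangle-q\operatorname{tr}A$. Applying $L_A$ to the normal density multiplies the density by this same expression. Hence $\mathrm E_M[he_A]=-2L_AH(M)$, which gives (2). Stein's lemma applied to $h(Y)AY$ gives (3). ∎

We call a statistic $h$ *safe for $A$* if $\mathrm E_M[(e_A+h)^2]\le\mathrm E_M[e_A^2]$ for every $M$. By the triangle inequality and (2), a safe statistic satisfies
$$\mathrm E_M[h^2]\le4\,\mathrm E_M[e_A^2],\qquad H(M)^2\le \mathrm E_M[h^2]\le4L_AH(M).\tag{4}$$

## 3 Inadmissibility of the corrected AIC difference

Let $\Sigma$ be unknown. We compare $V_2=\mathcal X$ with a submodel $V_1$ of dimension $p_1=p-k$, where $1\le k\le p$. Put
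$$\Lambda=\frac{\det\hat\Sigma_2}{\det\hat\Sigma_1},\qquad a=\frac{2n-q-1}{n-p_1-q-1},$$
so that $\Lambda$ is Wilks' lambda and
$$\mathrm{AICc}_2-\mathrm{AICc}_1=n\log\Lambda+na\,\frac{kq}{n-p-q-1}.$$
We truncate the penalty term. This device is due to Stein (1964) for a variance, and was extended to the generalized variance by Shorrock and Zidek (1976). The additional difficulty here is that the estimand also involves the omitted coefficients.

**Theorem 3.1.** *If $n-p-q-3>0$, then $\mathrm{AICc}_2-\mathrm{AICc}_1$ is inadmissible as an estimator of $d_2-d_1$. The estimator*
$$D=n\log\Lambda+na\min\Big\{\frac{kq}{n-p-q-1},\ \frac{1-\Lambda}{\Lambda}\Big\}$$
*has strictly smaller mean squared error at every $(B,\Sigma)$.*

*Proof.* All quantities involved are unchanged by passing to $Y\Sigma^{-1/2}$, so take $\Sigma=I_q$. Let $Z\sim\mathrm N_{k,q}(\Theta,I_k,I_q)$ and $R\sim\mathrm N_{n-p,q}(O,I_{n-p},I_q)$ be the coordinates of $Y$ in orthonormal bases of $V_2\cap V_1^\perp$ and $V_2^\perp$. Put
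$$S=R^\top R=n\hat\Sigma_2,\qquad T=S+Z^\top Z=n\hat\Sigma_1,\qquad W=(Y-M)^\top P_{V_1}(Y-M).$$
The matrix $W$ is independent of $(Z,R)$ and has mean $p_1I_q$. We have $d_2-d_1=n\log\Lambda+n\delta$, where
$$\delta=\operatorname{tr}\big((S^{-1}-T^{-1})(nI_q+W)\big)+\operatorname{tr}\big(S^{-1}(Z-\Theta)^\top(Z-\Theta)\big)-\operatorname{tr}(T^{-1}\Theta^\top\Theta).$$
Since $\Theta^\top\Theta\preceq2Z^\top Z+2(Z-\Theta)^\top(Z-\Theta)$,
$$|\delta|\le2q+\operatorname{tr}\big(S^{-1}\{nI_q+W+2(Z-\Theta)^\top(Z-\Theta)\}\big).\tag{5}$$
The right side is square integrable because $n-p-q-3>0$.

Now write
$$\delta=\operatorname{tr}\big((S^{-1}-T^{-1})(nI_q+W)\big)+\operatorname{tr}(S^{-1}Z^\top Z)+\xi,$$
$$\xi=\operatorname{tr}\big((S^{-1}-T^{-1})\Theta^\top\Theta\big)-2\operatorname{tr}(S^{-1}Z^\top\Theta).$$
Lemma A.1 bounds the first two terms of $\delta$, and Lemma A.2 gives $\mathrm E[\xi\mid\Lambda]\le0$. Thus
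$$\mathrm E[\delta\mid\Lambda]\le\Big(\frac{n+p_1}{n-p_1-q-1}+1\Big)\frac{1-\Lambda}{\Lambda}=a\,\frac{1-\Lambda}{\Lambda}.\tag{6}$$

Let $\delta_0=akq/(n-p-q-1)$ and $\delta_1=\min\{\delta_0,a(1-\Lambda)/\Lambda\}$. On the event $\delta_1<\delta_0$, inequality (6) says that $\mathrm E[\delta\mid\Lambda]\le\delta_1$. This event has positive probability, so
$$\mathrm E[(\delta_0-\delta)^2]-\mathrm E[(\delta_1-\delta)^2]=\mathrm E[(\delta_0-\delta_1)^2]+2\,\mathrm E[(\delta_0-\delta_1)(\delta_1-\delta)]>0.\qquad∎$$

Because $a>1$, both estimators are nonnegative whenever the truncation is active. Thus $D$ prefers the same model as AICc, and improves the estimate of the margin. The gain is substantial when the smaller model is correct.

**Proposition 3.1.** *Suppose that $V_1$ is correct, and let $n\to\infty$ with $p,k,q$ fixed. The relative reduction in mean squared error attained by $D$ tends to $\Pr(\chi^2_{\nu+2}\le\nu)$, where $\nu=kq$.*

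*Proof.* Here $\Theta=O$ and $u=\|Z\|^2\sim\chi^2_\nu$. We have $S^{-1}-T^{-1}=S^{-1}Z^\top ZT^{-1}$, and both $nS^{-1}$ and $nT^{-1}$ tend to $I_q$ in every $L^r$, $r<\infty$. Hence $n\delta\to2u$, $n\delta_0\to2\nu$ and $n\delta_1\to2\min(\nu,u)$ in $L^2$. The mean squared error of the AICc difference tends to $8\nu$. By the identity $\mathrm E[(u-\nu)g(u)]=2\mathrm E[ug'(u)]$, the reduction tends to
$$4\,\mathrm E[(\nu-u)_+^2]=8\,\mathrm E[u1\{u\le\nu\}]=8\nu\Pr(\chi^2_{\nu+2}\le\nu).\qquad∎$$

| $kq$ | 1 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Limiting reduction (%) | 19.9 | 26.4 | 32.3 | 38.4 | 50 |

*Table 1: Values of the limit in Proposition 3.1.*

By comparison, the relative gain of MAICc for a single $d_V$ is $O(1/n)$. Indeed, the risk difference in the proof of Theorem 4.1 of Matsuda (2022) stays bounded, while the risk of AICc grows like $2nq$. For a comparison, MAICc can be arbitrarily worse than AICc.

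**Proposition 3.2.** *Let $n-p-q-3>0$ and $p_1\ge q$, and take $c_1>0$, $c_2\ge0$ in (1). Let $Y=tM_0+E$ with $E\sim\mathrm N_{n,q}(O,I_n,\Sigma)$, where $M_0\ne O$ has columns in $V_2\cap V_1^\perp$. As $t\to\infty$, almost surely,*
$$d_2-d_1\to-\infty,\qquad\mathrm{AICc}_2-\mathrm{AICc}_1\to-\infty,\qquad\mathrm{MAICc}_2-\mathrm{MAICc}_1\to+\infty .$$
*The mean squared error of the MAICc difference diverges, whereas that of the AICc difference is bounded.*

*Proof.* The quantities $\hat\Sigma_2$, $d_2$ and $F=Y^\top P_{V_1}Y$ do not depend on $t$. Also $\hat\Sigma_1\succeq\hat\Sigma_2$ and $t^{-2}\hat\Sigma_1\to M_0^\top M_0/n$. So $\log\det\hat\Sigma_1$ diverges at the rate $\log t$, which gives the first two limits.

The term subtracted in (1) is at most $c_2\operatorname{tr}(\hat\Sigma_2F^{-1})$ for $V_2$, and is of exact order $t^2$ for $V_1$. This gives the third limit. The last assertion follows from Fatou's lemma and (5). ∎

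## 4 Improvement of several comparisons

In this section $\Sigma=I_q$ is known and the candidates are arbitrary. One criterion can improve all contrasts that share a small invariant subspace.

**Theorem 4.1.** *Let $\mathcal W\subset\mathcal X$ be a subspace of dimension $r$, where $1\le r\le q$. Let the columns of $U$ be an orthonormal basis of $\mathcal W$, and put $Z=U^\top Y$. There is $\bar c=\bar c(r,q)>0$ such that, for $0<c<\bar c$, the criterion*
$$C_V=\mathrm{AIC}_V-c\operatorname{tr}\big(U^\top P_VU\,(I_r+ZZ^\top)^{-1}\big)$$
*is no worse than AIC in every contrast with $A_w\mathcal W\subset\mathcal W$. If in addition $A_w\mathcal W\neq\{0\}$, it is strictly better at every $M$.*

*Proof.* Put $N=U^\top A_wU$, so that $U^\top A_w=NU^\top$. If $N=O$, then $h_w=0$, so assume $N\ne O$. Let $K=(I_r+ZZ^\top)^{-1}$ and $Q(Z)=\operatorname{tr}(NKNK)>0$. For $h_w=-c\operatorname{tr}(NK)$, the Cauchy–Schwarz inequality and direct differentiation give
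$$h_w^2\le c^2rQ(Z),\qquad\langle A_wY,\nabla h_w\rangle=2c\operatorname{tr}(NKNKZZ^\top)\ge2c\,\sigma_r(Z)^2Q(Z).$$

Write $Z=\bar Z+E$ with $\bar Z=U^\top M$, and let $\epsilon=\sigma_1(E)$. In the Löwner order, each of $I_r+ZZ^\top$ and $I_r+\bar Z\bar Z^\top$ is at most $(1+\epsilon)^2$ times the other. Therefore
$$(1+\epsilon)^{-4}\le Q(Z)/Q(\bar Z)\le(1+\epsilon)^4.$$

Since $r\le q$, we can write $\bar Z=(\bar Z\bar Z^\top)^{1/2}G$ with $GG^\top=I_r$. The event $\sigma_1(E-2G)\le1$ has a probability $\pi_0>0$ that depends only on $(r,q)$. On this event, $\sigma_r(Z)\ge1$ and $\epsilon\le3$. By (3), the risk difference is at most
$$c\,Q(\bar Z)\big(c\,r\,\mathrm E[(1+\epsilon)^4]-8\cdot4^{-4}\pi_0\big),$$
which is negative for $c<\bar c=\pi_0/(32r\,\mathrm E[(1+\epsilon)^4])$. ∎

Taking $\mathcal W$ to be spanned by a common eigenvector, we see that AIC is inadmissible for model comparison for any two distinct submodels, for a nested sequence, and for an orthogonal design. Taking $\mathcal W=\mathcal X$ gives the same conclusion for every design with $p\le q$.

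Without such structure, any prescribed total of mean squared errors can still be reduced.

**Theorem 4.2.** *Let $w_1,\dots,w_m$ be contrasts for which the matrices $A_i=A_{w_i}$ are not all zero. Then some criterion $C$ satisfies $\sum_i\mathrm{MSE}_{w_i}(C)<\sum_i\mathrm{MSE}_{w_i}(\mathrm{AIC})$ at every $M$.*

*Proof.* Let $\mathcal W_0$ be the sum of the ranges of the $A_i$. A common eigenvector in $\mathcal W_0$ cannot be annihilated by all $A_i$. If there is one, apply Theorem 4.1 with $r=1$.

Otherwise, let $Z=P_{\mathcal W_0}Y$ and $h_V=c\langle Z,P_VZ\rangle/\|Z\|^2$. Then $|h_{w_i}|\le c\,\sigma_1(A_i)$ and
$$\sum_i\langle A_iY,\nabla h_{w_i}\rangle=2c\sum_i\Big(\frac{\|A_iZ\|^2}{\|Z\|^2}-\frac{\langle Z,A_iZ\rangle^2}{\|Z\|^4}\Big).$$
The sum on the right is nonnegative. It vanishes only if every $A_iZ$ is a multiple of $Z$, in which case a nonzero column of $Z$ would be a common eigenvector. By compactness of the unit sphere, the sum is at least some $\eta>0$. By (3), the total risk difference is at most $c^2\sum_i\sigma_1(A_i)^2-8c\eta$, which is negative for small $c>0$. ∎

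## 5 Admissibility of AIC for a single response

Now let $q=1$, and write $y,\mu,\beta$ for $Y,M,B$. The variance is known except in Section 5.3. Admissibility under a matrix loss is often inherited from admissibility under a scalar quadratic loss, but Theorem 4.2 rules out that route. Instead, we use the inequalities (4) for a continuum of contrasts at once (Lemmas B.2 and B.3).

### 5.1 All-subsets selection

**Theorem 5.1.** *Let the candidates be the spans $V_J$ of all subsets $J$ of the columns $x_1,\dots,x_p$ of $X$. Then AIC is admissible for model comparison if and only if no column of $X$ is orthogonal to all the other columns. In that case, every criterion that is no worse than AIC in all contrasts has the form $C_J=\mathrm{AIC}_J+f(y)$ almost surely, with $f$ free of $J$.*

*Proof.* If $x_j$ is orthogonal to the other columns, then it is an eigenvector of every $P_J$, and Theorem 4.1 gives inadmissibility.

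Suppose that there is no such column. Join $i$ and $j$ by an edge when $x_i^\top x_j\ne0$. The connected components of this graph span mutually orthogonal subspaces $\mathcal W_1,\dots,\mathcal W_m$, each of dimension at least two. Let $\mathrm{Sym}(\mathcal W)$ denote the symmetric matrices with range in $\mathcal W$. We first show that
$$\{A_w: w\text{ a contrast}\}=\mathrm{Sym}(\mathcal W_1)\oplus\dots\oplus\mathrm{Sym}(\mathcal W_m).\tag{7}$$

Since $P_\emptyset=O$, the left side is the span of the $P_J$, and it is contained in the right side. Put $\Gamma=X^\top X$. Then $P_J=X\Gamma^JX^\top$, where $\Gamma^J$ is $(\Gamma_{JJ})^{-1}$ padded with zeros. It suffices to show that the span of the $\Gamma^J$ contains $E_{ij}+E_{ji}$ whenever $i$ and $j$ lie in one component, where $E_{ij}$ is a matrix unit.

We use induction on the graph distance from $i$ to $j$. Distance zero is covered by $J=\{i\}$. Otherwise, let $J$ be a shortest path from $i$ to $j$. Then $\Gamma_{JJ}$ is tridiagonal with nonzero entries next to the diagonal, so the cofactor formula gives $\Gamma^J_{ij}\ne0$. Apart from the entries $(i,j)$ and $(j,i)$, all nonzero entries of $\Gamma^J$ belong to pairs at smaller distance. This proves (7).

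Now let $C_J=\mathrm{AIC}_J+h_J$ be no worse than AIC in all contrasts. By (4), $A_w=O$ implies $h_w=0$ almost surely. Hence $h_w=h(A_w)$ for a linear map $h$ from the space (7) to statistics modulo null sets, and $h(A)$ is safe for $A$.

Fix $\mathcal W=\mathcal W_l$. Applying Lemma B.2 in each plane of $\mathcal W$ shows that $h(P)$ is one and the same statistic $g$ for all rank-one projections $P\in\mathrm{Sym}(\mathcal W)$. By the spectral theorem, $h(A)=(\operatorname{tr}A)\,g$ on $\mathrm{Sym}(\mathcal W)$. Thus $g$ is safe for every $A\in\mathrm{Sym}(\mathcal W)$ of trace one. Lemma B.3, with $A_0=\operatorname{diag}(1,0,\dots,0)$ and $A_1=\operatorname{diag}(2,-1,0,\dots,0)$, gives $g=0$. Therefore $h_w=0$ for every contrast. ∎

### 5.2 Pairwise comparisons

A criterion such as AIC or MAICc is a formula that applies to every choice of regressors. For such criteria, pairwise differences suffice. The next theorem allows $\mathcal X=\mathbb R^n$, and it assumes no invariance or regularity of $C_V$ in $V$.

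**Theorem 5.2.** *Let $p\ge2$, and let the candidates be all subspaces of $\mathcal X$ other than $\{0\}$ and $\mathcal X$. If a criterion $C$ is no worse than AIC in every pairwise difference, then*
$$C_V-C_{V'}=\mathrm{AIC}_V-\mathrm{AIC}_{V'}\quad\text{almost surely, for every pair }V,V'.$$

*Proof.* Let $h_V=C_V-\mathrm{AIC}_V$. Suppose that two $k$-dimensional subspaces have a $(k-1)$-dimensional intersection $V_0$. Then both have the form $V_0\oplus\operatorname{span}(u)$, where $u$ runs over the unit circle of a plane orthogonal to $V_0$. By Lemma B.2, their corrections agree. Any two $k$-dimensional subspaces are joined by a finite chain of such pairs. Hence $h_V=f_k$ almost surely, for a statistic $f_k$ that depends only on $k=p_V$.

For $1\le k\le p-2$, choose orthogonal subspaces $V_0,\mathcal W\subset\mathcal X$ of dimensions $k-1$ and $3$. For an arbitrary orthonormal basis $v_1,v_2,v_3$ of $\mathcal W$, compare $V_0\oplus\operatorname{span}(v_1,v_2)$ with $V_0\oplus\operatorname{span}(v_2)$ and with $V_0\oplus\operatorname{span}(v_3)$. This shows that $f_{k+1}-f_k$ is safe for $\operatorname{diag}(1,0,0)$ and for $\operatorname{diag}(1,1,-1)$ in that basis. Lemma B.3 gives $f_{k+1}=f_k$. ∎

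The two extreme models must be excluded. Let $g=\exp(-\|P_{\mathcal X}y\|^2/2)$ and $0<c<2$. Adding $cg$ to the AIC of $\{0\}$ improves every pairwise difference involving that model, and so does subtracting $cg$ from the AIC of $\mathcal X$. In both cases $A$ is a nonzero projection, and (3) equals $\mathrm E[c^2g^2-4c\|Ay\|^2g]\le c(c-2)\mathrm E[g]$.

### 5.3 Unknown variance

The gain in Proposition 3.1 persists as $n\to\infty$. Under the design condition of Theorem 5.1, no such gain is compatible with protecting all contrasts.

**Corollary 5.1.** *Consider all-subsets selection with unknown variance $\sigma^2$. Suppose that $X^\top X/n$ does not depend on $n$ and that no column is orthogonal to all the others. For each large $n$, let $C^{(n)}$ be no worse than AICc in all contrasts. Then, for every contrast $w$, every $\gamma\in\mathbb R^p$ and every $\sigma^2>0$,*
$$\mathrm{MSE}_w(C^{(n)})-\mathrm{MSE}_w(\mathrm{AICc})\to0\qquad\text{at }\beta=\gamma/\sqrt n.$$

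*Proof.* By rescaling, take $\sigma^2=1$. Let $z=(X^\top X)^{-1/2}X^\top y\sim\mathrm N_p(\mu,I_p)$ and $s=\|y-P_{\mathcal X}y\|^2\sim\chi^2_{n-p}$. In these coordinates, $\mu$ and the projections $P_J$ do not depend on $n$. With $u_J=\|z-P_Jz\|^2$ and $\ell_J=\|P_Jz-\mu\|^2$,
$$\mathrm{AICc}_J-d_J=\frac{n(n+p_J)}{n-p_J-2}-\frac{n(n+\ell_J)}{s+u_J}=\Big(n+2-\frac{n^2}{s}\Big)+2p_J+u_J-\ell_J+o(1)$$
in $L^2$. So the error of AICc in $w$ is $e_{A_w}+o(1)$ in $L^2$.

Let $h^{(n)}=C^{(n)}-\mathrm{AICc}$. By the triangle inequality, $\mathrm E_\mu[(h_w^{(n)})^2]$ is bounded in $n$ for each $\mu$. The function $\bar h_w^{(n)}=\mathrm E[h_w^{(n)}\mid z]$ does not depend on $\mu$, and
$$\mathrm E_\mu[(\bar h_w^{(n)})^2]\le\mathrm E_\mu[(h_w^{(n)})^2]\le-2\,\mathrm E_\mu[\bar h_w^{(n)}e_{A_w}]+o(1).\tag{8}$$

The contrasts form a finite-dimensional space. Thus every subsequence has a further subsequence along which each $\bar h_w^{(n)}$ converges weakly in $L^2(\mathrm N_p(0,I_p))$ to a limit $h_w$ that is linear in $w$. Testing against bounded functions of compact support, and using boundedness, gives weak convergence to the same limit in every $L^2(\mathrm N_p(\mu,I_p))$.

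By (8) and weak lower semicontinuity, $h_w$ is safe for $A_w$. Theorem 5.1 gives $h_w=0$. Then (8) yields $\mathrm E_\mu[(h_w^{(n)})^2]\to0$, which proves the claim. ∎

## 6 Conclusion

We have examined AIC and AICc as estimators of the differences of the realized discrepancy. A comparison specified in advance can be improved, and for two nested models the improvement is explicit and sizable. For a single response and a generic design, however, any criterion that gains on AIC in one contrast must lose in another contrast or at another parameter value. These statements concern the accuracy of the estimated differences, and make no claim about the risk of the selected model.

Two questions remain open. For all-subsets selection with a generic design and $p\ge2$, AIC is admissible when $q=1$ and inadmissible when $q\ge p$; we have not settled the range $2\le q<p$. Also, Corollary 5.1 is asymptotic, and we do not know whether AICc is admissible in that setting at a fixed sample size.

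## Appendix A. Expectation inequalities

We use the notation and assumptions of Theorem 3.1 and its proof.

**Lemma A.1.** *We have $\operatorname{tr}(S^{-1}Z^\top Z)\le(1-\Lambda)/\Lambda$ and*
$$\mathrm E[\operatorname{tr}(S^{-1}-T^{-1})\mid\Lambda]\le\frac{1}{n-p_1-q-1}\cdot\frac{1-\Lambda}{\Lambda}.$$

*Proof.* Let $m=n-p_1$, and let $\mathcal U\subset\mathbb R^m$ be the column space of $\binom ZR$. As a measurable function of $\mathcal U$, choose an orthonormal basis $\binom{U_1}{U_2}$ of $\mathcal U$ with $U_2^\top U_2=\operatorname{diag}\big((1+f_j)^{-1}\big)$, where $f_j\ge0$. Write $Z=U_1G$ and $R=U_2G$, and let $g^j$ be the $j$-th column of $G^{-1}$. Then
$$\Lambda^{-1}=\prod_j(1+f_j),\qquad\operatorname{tr}(S^{-1}Z^\top Z)=\sum_jf_j,\qquad\operatorname{tr}(S^{-1}-T^{-1})=\sum_jf_j\|g^j\|^2.$$
The first claim follows from $1+\sum_j f_j\le\prod_j(1+f_j)$.

By the Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2), Lebesgue measure on $\mathbb R^{m\times q}$ is a constant multiple of $|\det G|^{m-q}\,\mathrm dG\,\mathrm d\mathcal U$, where $\mathrm d\mathcal U$ is the invariant measure on subspaces. So the density of $G$ given $\mathcal U$ is proportional to
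$$|\det G|^{m-q}\exp\big(-\|G\|^2/2+\langle G,U_1^\top\Theta\rangle\big).$$

Now $x=1/\|g^j\|$ is the distance of the $j$-th row of $G$ from the span of the other rows. Given $\mathcal U$ and those rows, its density is proportional to $x^{m-q}e^{-x^2/2}\cosh(\zeta x)$ for some $\zeta$. Since $\cosh(\zeta x)$ is nondecreasing in $x>0$, the variable $x^2$ is stochastically at least as large as $\chi^2_{m-q+1}$. Hence $\mathrm E[\|g^j\|^2\mid\mathcal U]\le1/(m-q-1)$. As $\Lambda$ is a function of $\mathcal U$, the second claim follows. ∎

**Lemma A.2.** $\mathrm E[\xi\mid\Lambda]\le0$.

*Proof.* After an orthogonal transformation of the responses, the columns $\theta_l$ of $\Theta$ are orthogonal. Then $\xi=\sum_l\xi_l$, where
$$\xi_l=\|\theta_l\|^2(S^{-1}-T^{-1})_{ll}-2(\Theta^\top ZS^{-1})_{ll}.$$
Fix $l$ with $\theta_l\ne0$. Let $z_l,r_l$ be the $l$-th columns of $Z,R$, and condition on the remaining columns $Z_*,R_*$. Put
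$$\hat\gamma=(R_*^\top R_*)^{-1}R_*^\top r_l,\qquad N=I_k+Z_*(R_*^\top R_*)^{-1}Z_*^\top,\qquad\eta=N^{-1/2}\theta_l .$$
For $q=1$, the terms involving $Z_*,R_*$ are absent. The variables
$$s=\|r_l-R_*\hat\gamma\|^2\sim\chi^2_{n-p-q+1},\qquad z=N^{-1/2}(z_l-Z_*\hat\gamma)\sim\mathrm N_k(\eta,I_k)$$
are independent. Let $u=\|z\|^2$, $t=s+u$ and $b=s/t$.

Block inversion and the updating formula for a residual sum of squares give $(S^{-1})_{ll}=1/s$ and $(T^{-1})_{ll}=1/t$. They also show that the $l$-th column of $ZS^{-1}$ is $N^{1/2}z/s$, and that $\Lambda$ equals $b$ times a function of $(Z_*,R_*)$. Thus
$$\xi_l=\eta^\top N\eta\,\frac{u}{st}-\frac{2\eta^\top Nz}{s}.$$
By symmetry, $\mathrm E[z\mid s,u]$ is a multiple of $\eta$. So we may replace $\eta^\top Nz$ by $(\eta^\top N\eta/\lambda)\,\eta^\top z$, where $\lambda=\|\eta\|^2$. It remains to show that, for every bounded $\psi\ge0$,
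$$I=\mathrm E\Big[\psi(b)\Big(\frac{\lambda u}{st}-\frac{2\eta^\top z}{s}\Big)\Big]\le0.$$

Let $\pi_j=e^{-\lambda/2}(\lambda/2)^j/j!$, and let $\mathrm E_j$ denote expectation with $u\sim\chi^2_{k+2j}$ independent of $s$. For a function $\phi$ of $(s,u)$, we have $\mathrm E[\phi]=\sum_j\pi_j\mathrm E_j[\phi]$. Moreover,
$$\mathrm E[\eta^\top z\,\phi]=\sum_j2j\pi_j\mathrm E_j[\phi],\qquad\mathrm E[\lambda u\,\phi]=\sum_j2j(k+2j-2)\pi_j\mathrm E_j[\phi].$$
The first identity follows by applying $\eta^\top\nabla_\eta$ to $e^{\lambda/2}\mathrm E[\phi]$. The second follows from $\lambda\pi_{j-1}=2j\pi_j$ and $\mathrm E_{j-1}[u\phi]=(k+2j-2)\mathrm E_j[\phi]$.

Under $\mathrm E_j$, the variable $t$ is independent of $b$ and has a chi-squared distribution with $m_j=n-p-q+1+k+2j$ degrees of freedom. Since $s=bt$,
$$I=\sum_{j\ge1}2j\pi_j\,\mathrm E_j\Big[\frac{\psi(b)}{b}\Big]\frac1{m_j-2}\Big(\frac{k+2j-2}{m_j-4}-2\Big).$$
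Every term is nonpositive because $m_j-4\ge k+2j-2$. ∎

## Appendix B. Differential inequalities

Here $q=1$ and the variance is one. We follow the strategy of Hodges and Lehmann (1951), who proved admissibility by showing that a differential inequality for the bias has only the zero solution. Our operator is indefinite: for $J_0=\operatorname{diag}(1,-1)$,
$$L_{J_0}=\mu_1\partial_1-\mu_2\partial_2+\partial_1^2-\partial_2^2 .$$
The last step of the next proof is the standard test function argument for nonexistence (Mitidieri and Pohozaev, 2001).

**Lemma B.1.** *Let $F$ be a smooth function on $\mathbb R^2$ of the form $F=b(\rho)\cos2\vartheta$ in polar coordinates. If $4L_{J_0}F\ge F^2$ everywhere, then $F=0$.*

*Proof.* The function $b(\rho)=F(\rho,0)$ is smooth and even, and it vanishes at zero. Hence $b(\rho)=O(\rho^2)$ near zero. On the rays $\vartheta=0$ and $\vartheta=\pi/4$, the assumed inequality reads, respectively,
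$$b''+\Big(\rho-\frac1\rho\Big)b'+\frac{4b}{\rho^2}\ge\frac{b^2}{4},\tag{9}$$
$$2b+4\Big(\frac b\rho\Big)'\ge0.\tag{10}$$
By (10), the function $e^{\rho^2/4}b/\rho$ is nondecreasing. It tends to zero at the origin, so $b\ge0$. Suppose that $b\not\equiv0$. Then $b>0$ on some interval $[\rho_0,\infty)$ with $\rho_0>0$.

We first show that $b$ is bounded away from zero on this interval. Put $g=b'/b$ and $\kappa=g+\rho-1/\rho$. Inequality (10) says that $\kappa\ge\rho/2$, and (9) implies $g'+\kappa g\ge-4/\rho^2$. An integrating factor gives
$$g(\rho)\ge-|g(\rho_0)|\,e^{(\rho_0^2-\rho^2)/4}-4\int_{\rho_0}^\rho s^{-2}e^{(s^2-\rho^2)/4}\,\mathrm ds.$$
The right side is $O(\rho^{-3})$ and thus integrable. Therefore $b\ge b_0>0$ on $[\rho_0,\infty)$.

Next, put $f(t)=b(e^t)$. Then (9) becomes
$$f'+e^{-2t}(f''-2f'+4f)\ge f^2/4.$$
Let $\chi\ge0$ be a nonzero smooth function supported in $[1,2]$, and let $\chi_\tau(t)=\chi(t/\tau)$. Multiply the inequality by $\chi_\tau^4$ and integrate by parts. For large $\tau$, with a constant $K$ free of $\tau$, we get
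$$\int f^2\chi_\tau^4\,\mathrm dt\le\frac K\tau\int f\chi_\tau^2\,\mathrm dt\le\frac K{\sqrt\tau}\Big(\int f^2\chi_\tau^4\,\mathrm dt\Big)^{1/2}.$$
So the left side is at most $K^2/\tau$. It is also at least $b_0^2\,\tau\int\chi^4$, which is a contradiction as $\tau\to\infty$. ∎

**Lemma B.2.** *In a plane contained in $\mathcal X$, let $P_\alpha$ be the projection onto the line of angle $\alpha\in\mathbb R/\pi\mathbb Z$. Let $h_\alpha$ be statistics such that $h_\alpha-h_{\alpha'}$ is safe for $P_\alpha-P_{\alpha'}$ for all $\alpha,\alpha'$. Then $h_\alpha=h_{\alpha'}$ almost surely for all $\alpha,\alpha'$.*

*Proof.* We restrict $\mu$ to the plane, which we identify with $\mathbb R^2$, and subtract $h_0$ from every $h_\alpha$. Put
$$H_\alpha(\mu)=\mathrm E_\mu[h_\alpha],\qquad v_{\alpha,\alpha'}(\mu)=\mathrm E_\mu[(h_\alpha-h_{\alpha'})^2].$$
By the first inequality in (4), $v_{\alpha,\alpha'}(\mu)\le\mathrm{const}\cdot(1+\|\mu\|^2)|\alpha-\alpha'|^2$. The $\mu$-derivatives of $H_\alpha$ are expectations of $h_\alpha$ times polynomials in $y-\mu$. Hence $v$, $H$ and all $\mu$-derivatives of $H$ are jointly continuous in the angles and $\mu$. This justifies the integrals and differentiations below.

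Let $O_\varphi$ be the rotation by $\varphi$, and let $J_\varphi=O_\varphi J_0O_\varphi^\top=2P_\varphi-I_2$. Then
$$P_{\varphi+s}-P_{\varphi+\pi/2-s}=\cos(2s)\,J_\varphi .$$
Since $L_A$ is linear in $A$, we can average (4) over all these pairs. Define
$$F_\varphi=\frac1\pi\int_0^\pi\cos(2s)\,(H_{\varphi+s}-H_{\varphi+\pi/2-s})\,\mathrm ds=\frac2\pi\int_0^\pi\cos\big(2(\alpha-\varphi)\big)H_\alpha\,\mathrm d\alpha,$$
$$v_\varphi=\frac1\pi\int_0^\pi v_{\varphi+s,\,\varphi+\pi/2-s}\,\mathrm ds .$$
By (4) and Jensen's inequality, $4L_{J_\varphi}F_\varphi\ge v_\varphi\ge F_\varphi^2$.

Let $F(\mu)$ and $v(\mu)$ be the averages of $F_\varphi(O_\varphi\mu)$ and $v_\varphi(O_\varphi\mu)$ over $\varphi\in[0,2\pi]$. The identity $(L_{J_\varphi}G)\circ O_\varphi=L_{J_0}(G\circ O_\varphi)$ gives $4L_{J_0}F\ge v\ge F^2$. In the second expression for $F_\varphi$, the substitution $\varphi\mapsto\varphi-\vartheta$ shows that $F=b(\rho)\cos2\vartheta+\tilde b(\rho)\sin2\vartheta$ for some $b,\tilde b$.

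The reflection $\mu_2\mapsto-\mu_2$ commutes with $L_{J_0}$. Averaging $F$ and $v$ over it removes the sine term, preserves the inequalities, and leaves $v(0)$ unchanged. By Lemma B.1 the averaged $F$ vanishes, so $v(0)=0$.

Finally, $(\varphi+s,\varphi+\pi/2-s)$ runs over all pairs of angles. By continuity, $v_{\alpha,\alpha'}(0)=0$ for every pair. ∎

**Lemma B.3.** *Let $\mathcal W\subset\mathcal X$ have dimension $r\ge2$. Let $A_0,A_1\in\mathrm{Sym}(\mathcal W)$ have trace one, and suppose that they have eigenvectors in $\mathcal W$ with eigenvalues $0$ and $-1$, respectively. If $g$ is safe for all conjugates of $A_0$ and $A_1$ by orthogonal maps of $\mathcal W$, then $g=0$ almost surely.*

*Proof.* Let $G(\rho)$ and $v(\rho)$ be the averages of $\mathrm E_\mu[g]$ and $\mathrm E_\mu[g^2]$ over the sphere of radius $\rho$ in $\mathcal W$. Average (4) over the orthogonal group of $\mathcal W$, and evaluate the result at an eigenvector of length $\rho$ with eigenvalue $\lambda$. This gives
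$$v\le4\Big\{\lambda(G''+\rho G')+(1-\lambda)\frac{G'}\rho\Big\},\qquad\lambda=0,-1.$$
The case $\lambda=-1$ shows that $\rho^{-2}e^{\rho^2/2}G'$ is nonincreasing. The case $\lambda=0$ then yields $e^{\rho^2/2}v(\rho)=O(\rho)$ as $\rho\to\infty$.

On the other hand, let $\mathrm du$ be the uniform probability on the unit sphere of $\mathcal W$. Then
$$e^{\rho^2/2}v(\rho)=\mathrm E_0\Big[g^2\int\cosh(\rho u^\top y)\,\mathrm du\Big]\ge\frac{\rho^2}{2r}\,\mathrm E_0\big[g^2\|P_{\mathcal W}y\|^2\big].$$
The last expectation must therefore vanish, and $g=0$ almost surely. ∎
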